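# A Characterization of the Continuous Restricted NCP Functions That Give Bounded Level Sets for Stochastic NCP with Monotone or $P_*$ Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Chen and Fukushima proved, for three particular restricted NCP functions, that the expected residual of a stochastic nonlinear complementarity problem (SNCP) has bounded level sets whenever the mean mapping is monotone and the expected value problem has a nonempty bounded solution set. Assuming that the mean is continuous, we determine all continuous nonnegative restricted NCP functions with this property. They are exactly those that satisfy three explicit growth conditions. Under the same assumption on the solution set, these functions also work for a class of nonmonotone means that contains the $P_*$-functions. For data of finite rank, such as affine or polynomial data, a weaker growth condition suffices, and the conclusion extends almost surely to all sufficiently large sample average approximations. For strongly monotone means, every error bound exponent in $[1/2,1)$ is attained by one of these functions, whereas no continuous function attains the exponent $1$ for all problems. We also treat stochastic mathematical programs with equilibrium constraints (SMPEC) whose upper-level feasible set is compact.

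**Key words.** Stochastic complementarity problem, expected residual minimization, restricted NCP function, $P_*$-function, level set, error bound.

**Mathematics Subject Classification.** 90C33, 90C15.

## 1 Introduction

Given a random mapping $F:\Re^n_+\times\Omega\to\Re^n$, the SNCP asks for a vector $x$ with

$$x\ge0,\quad F(x,\omega)\ge0,\quad x^TF(x,\omega)=0\qquad\text{for almost every }\omega\in\Omega. \tag{1.1}$$

Such a vector seldom exists, so (1.1) is usually replaced by a deterministic problem. The expected value formulation [8] is the complementarity problem NCP($f$) for the mean $f(x):=\mathbb E[F(x,\omega)]$. The expected residual minimization (ERM) formulation of Chen and Fukushima [2] minimizes the average violation of (1.1), as measured by a function $\phi(x_i,F_i(x,\omega))$. Boundedness of the level sets of the ERM objective is the standard route to the existence of solutions.

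Two kinds of conditions for this boundedness are known. The first kind concerns the whole random mapping and is used with the min and Fischer–Burmeister functions. It includes the stochastic $R_0$ conditions of Fang, Chen and Fukushima [7] and Zhang and Chen [16]; see also Luo and Lu [12].

The second kind concerns only the mean: $f$ is monotone and NCP($f$) has a nonempty bounded solution set. Chen, Zhang and Fukushima [4] showed that this suffices for affine $F$ and the penalized Fischer–Burmeister function. Lin, Chen and Fukushima [11, Theorems 3.1, 3.3 and 3.4] showed that it suffices for nonlinear $F$ and three restricted NCP functions, but not for the min or Fischer–Burmeister function. These results follow deterministic ones in [1, 9, 15]. They give sufficient conditions, and we know of no earlier description of all the functions $\phi$ for which the conclusion holds.

Throughout, $f$ is continuous and $\phi$ is a continuous nonnegative restricted NCP function. Our contributions are the following.

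- We prove that [11, Theorem 3.1] holds for $\phi$ **if and only if** $\phi$ satisfies conditions (H1)–(H3) below. For these functions, monotonicity of $f$ can be relaxed to a generalized $P_*$ property (Theorem 3.1). We also obtain an explicit growth rate. For $P_*$ means it is sharp in the worst case, up to the constants in its arguments.

- If, in addition to these assumptions on the mean, $F$ has finite rank, we show that a weaker condition on $\phi$ suffices. It also bounds the level sets of the sample average approximations with high probability (Theorem 3.2).

- For strongly monotone $f$, we raise the exponent $1/2$ in the error bound [11, Theorem 3.5] to any number below $1$ by changing $\phi$. No $\phi$ gives the exponent $1$ for all problems (Theorem 3.3).

- We extend the level set theorem for SMPEC [11, Theorem 4.1] to all functions satisfying (H1)–(H3) and to lower-level $P_*$ means with a common constant (Theorem 4.1).

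Two ingredients are borrowed: Jensen's inequality is used to pass to the mean, as in [4, 11], and a distant point is compared with a strictly feasible one, as in [1, 9]. We write $t^+:=\max(t,0)$, $t^-:=\max(-t,0)$ and $e:=(1,\dots,1)^T$. The symbol $\|\cdot\|$ denotes the maximum norm.

## 2 Admissible Restricted NCP Functions

Restricted NCP functions are due to Yamashita [15]. We denote by $\Phi$ the set of continuous nonnegative ones, that is, the continuous functions $\phi:\Re_+\times\Re\to\Re_+$ with

$$\phi(a,b)=0\iff b\ge0,\ ab=0.$$

**Definition 2.1** *A function $\phi\in\Phi$ is admissible if, for all $0<\varepsilon<R$,*

$$\liminf_{b\to-\infty}\ \inf_{0\le a\le R}\frac{\phi(a,b)}{|b|}>0, \tag{H1}$$

$$\liminf_{b\to+\infty}\ \inf_{\varepsilon\le a\le R}\frac{\phi(a,b)}{b}>0, \tag{H2}$$

$$\lim_{a\to+\infty}\ \inf_{b\ge\varepsilon}\frac{\phi(a,b)}{b}=+\infty. \tag{H3}$$

These conditions are easy to check in examples.

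- Let $\phi_1(a,b):=ab^++b^-$. The power $\phi_1^\alpha$, $\alpha>0$, is admissible exactly when $\alpha\ge1$. The three functions of [11] are $\phi_1$, $\phi_2=\phi_1^2$ and $\phi_3=a^2b^2+(b^-)^2\ge\phi_2$, so all are admissible.

- For $0<\lambda<1$, the squared penalized Fischer–Burmeister function [1], namely $\big(\lambda(a+b-\sqrt{a^2+b^2})+(1-\lambda)ab^+\big)^2$, is at least $\min(\lambda,1-\lambda)^2\phi_2$. Hence it is admissible.

- Let $w,v$ be continuous, with $w(0)=0$, $w>0$ on $(0,\infty)$ and $v>0$. Then $w(a)b^++v(a)b^-$ is admissible exactly when $w(a)\to\infty$ as $a\to\infty$. An example is $\log(1+a)\,b^++\exp(-a)\,b^-$.

- The squared min and Fischer–Burmeister functions are at most $a^2$ for $b\ge0$. They violate both (H2) and (H3).

The three conditions are independent. The functions
$$ab^++\log(1+b^-),\qquad a\log(1+b^+)+(a-1)^+b^++b^-,\qquad \min(a,1)b^++b^-$$
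violate only (H1), only (H2) and only (H3), respectively.

We now restate admissibility in the form used in the proofs. For $0<\varepsilon<1$ and $t>0$, put

$$D(\varepsilon,t):=\{(a,b)\mid a\ge\varepsilon,\ b\ge\varepsilon,\ ab\ge t\}\ \cup\ \{(a,b)\mid 0\le a\le1/\varepsilon,\ b\le-t\}.$$

For $\psi:\Re_+\times\Re\to\Re_+$, let $\gamma_\psi(\varepsilon,t)$ be the infimum of $\psi$ over $D(\varepsilon,t)$. It is nondecreasing in $t$. Consider the condition

$$\lim_{t\to\infty}\gamma_\psi(\varepsilon,t)=+\infty\qquad\text{for every }\varepsilon\in(0,1). \tag{G}$$

Condition (G) holds if and only if $\psi(a_k,b_k)\to\infty$ along every sequence of the following three types:

- (I) $a_k\to a\in[0,\infty)$ and $b_k\to-\infty$;
- (II) $a_k\to a\in(0,\infty)$ and $b_k\to+\infty$;
- (III) $a_k\to+\infty$ and $\inf_k b_k>0$.

Indeed, each such sequence eventually lies in $D(\varepsilon,t_k)$ for some $\varepsilon$ and some $t_k\to\infty$. Conversely, any sequence with $(a_k,b_k)\in D(\varepsilon,k)$ has a subsequence of one of these types.

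For $\phi\in\Phi$, let $\hat\phi(a,\cdot)$ be the largest convex minorant of $\phi(a,\cdot)$. Thus $\hat\phi(a,b)$ is the infimum of $\sum_j\lambda_j\phi(a,b_j)$ over all finite convex combinations $b=\sum_j\lambda_jb_j$. We have $0\le\hat\phi\le\phi$ and $\hat\phi(a,0)=0$. By convexity, $\hat\phi(a,sb)$ is therefore nondecreasing in $s\ge0$.

**Lemma 2.1** *A function $\phi\in\Phi$ is admissible if and only if $\hat\phi$ satisfies (G).*

**Proof.** For $b\ne0$, let $\sigma(a,b):=\inf_{s\ge1}\phi(a,sb)/s$. We claim that

$$\sigma(a,b/2)\le\hat\phi(a,b)\le\sigma(a,b). \tag{2.1}$$

The upper bound follows by writing $b=\frac1s(sb)+(1-\frac1s)\cdot0$. For the lower bound, consider the affine function $u\mapsto\sigma(a,b/2)(2u/b-1)$. It is nonpositive when $2u/b<1$, and it is at most $\phi(a,u)$ when $2u/b\ge1$. So it is a minorant of $\phi(a,\cdot)$, and its value at $b$ is $\sigma(a,b/2)$.

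Let $\phi$ be admissible. Along a sequence of type (I) or (II), the lower bound in (2.1), together with (H1) or (H2), gives $\hat\phi(a_k,b_k)\ge c|b_k|$ for some $c>0$ and all large $k$. Along a sequence of type (III) with $b_k\ge\varepsilon$, condition (H3) gives

$$\hat\phi(a_k,b_k)\ge\hat\phi(a_k,\varepsilon)\ge\frac\varepsilon2\inf_{u\ge\varepsilon/2}\frac{\phi(a_k,u)}u\to\infty .$$

Hence $\hat\phi$ satisfies (G).

Suppose that (H1) or (H2) fails. Then there is a sequence $(a_k,u_k)$ of type (I) or (II) with $0<\eta_k:=\phi(a_k,u_k)/|u_k|\to0$. Put $b_k:=\operatorname{sign}(u_k)\min(|u_k|,1/\eta_k)$. The sequence $(a_k,b_k)$ has the same type, and (2.1) gives $\hat\phi(a_k,b_k)\le|b_k|\eta_k\le1$.

If (H3) fails, there are $\varepsilon,c>0$, $a_k\to\infty$ and $u_k\ge\varepsilon$ with $\phi(a_k,u_k)\le cu_k$. Then (2.1) gives $\hat\phi(a_k,\varepsilon)\le c\varepsilon$. In each case $\hat\phi$ violates (G). ■

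## 3 ERM Formulation for SNCP

For $\phi\in\Phi$, the ERM formulation of (1.1) is

$$\min_{x\ge0}\ \theta_\phi(x):=\sum_{i=1}^n\mathbb E\big[\phi(x_i,F_i(x,\omega))\big]\in[0,+\infty]. \tag{3.1}$$

We assume that each $F(x,\cdot)$ is integrable and that the mean $f$ is continuous on $\Re^n_+$. Continuity of $f$ also enters [11], through a result quoted from [1]. We call a function on $\Re^n_+$ *level bounded* if all its sublevel sets are bounded. The solution set of NCP($f$) is

$$S(f):=\{x\ge0\mid f(x)\ge0,\ x^Tf(x)=0\}.$$

Whenever $\Omega=[0,1]$, the distribution is uniform.

**Definition 3.1** *For $x,y\in\Re^n_+$, let $p_i(x,y):=(x_i-y_i)(f_i(x)-f_i(y))$.*

(1) *The mapping $f$ is a $P_*$-function with constant $\kappa\ge0$ if*
$$\sum_ip_i(x,y)^-\le(1+4\kappa)\sum_ip_i(x,y)^+\qquad\forall x,y\in\Re^n_+.$$

(2) *The mapping $f$ is a generalized $P_*$-function if, for each $y\in\Re^n_+$, there is a nondecreasing $h_y:\Re_+\to\Re_+$ with $h_y(0)=0$ and*
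$$\max_ip_i(x,y)^-\le h_y\big(\max_ip_i(x,y)^+\big)\qquad\forall x\in\Re^n_+.$$

Part (1) is standard [10, 18], and $\kappa=0$ means monotonicity. A $P_*$-function satisfies (2) with $h_y(s)=n(1+4\kappa)s$. Other relaxations of (1) appear in [17].

The class in (2) is strictly larger. For example, $f(x)=(x_1-x_2^2,\ x_2)$ satisfies (2) with $h_y(s)=s(2y_2+\sqrt s)^2/4$. It violates (1), since $x=(k,k+1)$ and $y=(0,k)$ give $p_1=-k(k+1)$ and $p_2=1$.

### 3.1 Level Boundedness

#### 3.1.1 Boundedness of level sets

The first lemma identifies the worst case over all random mappings with a given mean. It needs no monotonicity. Put

$$\hat\theta_\phi(x):=\sum_{i=1}^n\hat\phi(x_i,f_i(x)).$$

**Lemma 3.1** *Let $\phi\in\Phi$ and let $f:\Re^n_+\to\Re^n$ be continuous.*

(1) *Every $F$ with mean $f$ satisfies $\theta_\phi\ge\hat\theta_\phi$.*

(2) *Let $\delta>0$, and let $\{x^k\}\subseteq\Re^n_+$ be a finite or infinite family of distinct points without accumulation point. There is a continuous $F$ on $\Re^n_+\times[0,1]$ with mean $f$ such that $\theta_\phi(x^k)\le\hat\theta_\phi(x^k)+\delta$ for all $k$.*

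*Consequently, $\theta_\phi$ is level bounded for every $F$ with mean $f$ if and only if $\hat\theta_\phi$ is level bounded.*

**Proof.** Part (1) follows from $\phi\ge\hat\phi$ and Jensen's inequality.

For (2), fix $a\ge0$, a convex combination $b=\sum_j\lambda_jb_j$ with positive weights, and $\delta'>0$. Take the step function on $[0,1]$ that equals $b_j$ on consecutive intervals of lengths $\lambda_j$. Replace each jump by linear interpolation over a short interval centered at the jump. This does not change the integral. Since $\phi(a,\cdot)$ is bounded on bounded sets, sufficiently short intervals give a continuous $g:[0,1]\to[\min_jb_j,\max_jb_j]$ with

$$\int_0^1g=b,\qquad\int_0^1\phi(a,g(\omega))\,d\omega\le\sum_j\lambda_j\phi(a,b_j)+\delta'. \tag{3.2}$$

Applying this in each coordinate, we obtain continuous $g^k:[0,1]\to\Re^n$ with mean $f(x^k)$ and
$$\sum_i\mathbb E[\phi(x_i^k,g_i^k)]\le\hat\theta_\phi(x^k)+\delta.$$
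Choose continuous $\chi_k:\Re^n_+\to[0,1]$ with $\chi_k(x^k)=1$ and with pairwise disjoint supports of diameter at most one. Define

$$F(x,\omega):=f(x)+\sum_k\chi_k(x)\big(g^k(\omega)-f(x^k)\big). \tag{3.3}$$

The sum is locally finite, so $F$ is continuous. Its mean is $f$, and $F(x^k,\cdot)=g^k$. This proves (2). The last assertion follows by applying (2) to a sequence that tends to infinity in a level set of $\hat\theta_\phi$. ■

The next lemma describes the mean at distant points. For $P_*$-functions, the equivalence of (1) and (2) is due to Zhao and Li [18].

**Lemma 3.2** *For a continuous generalized $P_*$-function $f$, the following are equivalent.*

(1) *$S(f)$ is nonempty and bounded.*

(2) *There is $y\ge0$ with $f(y)>0$.*

(3) *There are $\varepsilon\in(0,1)$, $r_0>0$ and a nondecreasing $\tau:[r_0,\infty)\to(0,\infty)$ tending to infinity with the following property. Every $x\ge0$ with $\|x\|\ge r_0$ has an index $i$ such that $(x_i,f_i(x))\in D(\varepsilon,\tau(\|x\|))$.*

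*If $f$ is a $P_*$-function with constant $\kappa$, and $y$ and $\varepsilon$ satisfy*

$$2\varepsilon\le y_i\le1/\varepsilon,\qquad2\varepsilon\le f_i(y)\le1/\varepsilon\qquad\forall i, \tag{3.4}$$

*then (3) holds with $r_0=4K/\varepsilon^3$ and $\tau(r)=\varepsilon^2r/(4K)$, where $K:=n(1+4\kappa)$.*

**Proof.** A variational inequality with a continuous mapping on a nonempty compact convex set has a solution [6, Corollary 2.2.5]. Hence, for $R>0$ and $\delta\ge0$, there is $z\in[0,R]^n$ with

$$f_i(z)\ge\delta\ \text{ if }z_i<R,\qquad f_i(z)\le\delta\ \text{ if }z_i>0. \tag{3.5}$$

(1) ⇒ (2). Take $x^*\in S(f)$ and $R>\max_{x\in S(f)}\|x\|$. If (3.5) has a solution with $\|z\|<R$ for some $\delta>0$, then $f(z)>0$. Otherwise, letting $\delta\downarrow0$, we obtain a solution $z$ of (3.5) with $\delta=0$ and $\|z\|=R$. For every $i$,

$$(z_i-x_i^*)f_i(z)\le0\le(z_i-x_i^*)f_i(x^*).$$

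Thus all $p_i(z,x^*)$ are nonpositive. Since $h_{x^*}(0)=0$, they all vanish. If $z_i=R$, it follows that $f_i(z)=f_i(x^*)\ge0$, and hence $f_i(z)=0$. Therefore $z\in S(f)$, which contradicts the choice of $R$.

(2) ⇒ (3). By continuity we may assume $y>0$. Choose $\varepsilon$ satisfying (3.4). Enlarging $h_y$ if necessary, assume $h_y(s)\ge s$. Put

$$T(r):=\inf\{s\ge0\mid h_y(s)\ge\varepsilon r/2\},\qquad\tau(r):=\varepsilon T(r)-1/\varepsilon .$$

Both functions are nondecreasing and tend to infinity, and $\tau(r)\le T(r)\le\varepsilon r/2$. Choose $r_0\ge2/\varepsilon$ with $\tau(r_0)>0$.

Let $x\ge0$ and $r:=\|x\|=x_j\ge r_0$. If $f_j(x)\ge\varepsilon$, then $x_jf_j(x)\ge\varepsilon r\ge\tau(r)$, and the index $j$ has the required property.

Otherwise $f_j(x)-f_j(y)<-\varepsilon$ and $x_j-y_j\ge r/2$, so $p_j(x,y)\le-\varepsilon r/2$. By Definition 3.1(2), some index $i$ satisfies $p_i(x,y)\ge T(r)>0$. There are two cases.

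- If $x_i>y_i$, then $f_i(x)>f_i(y)$. Thus $x_i\ge\varepsilon$, $f_i(x)\ge\varepsilon$ and $x_if_i(x)\ge p_i(x,y)\ge\tau(r)$.
- If $x_i<y_i$, then $x_i\le1/\varepsilon$ and $f_i(y)-f_i(x)\ge T(r)/y_i\ge\varepsilon T(r)$. Thus $f_i(x)\le-\tau(r)$.

In both cases $(x_i,f_i(x))\in D(\varepsilon,\tau(r))$.

For a $P_*$-function take $h_y(s)=Ks$. Then $\tau(r)=\varepsilon^2r/(2K)-1/\varepsilon$, which is at least $\varepsilon^2r/(4K)$ for $r\ge4K/\varepsilon^3$. This proves the last assertion.

(3) ⇒ (1). Let $z$ solve (3.5) with $\delta=0$ and $R>\max(r_0,1/\varepsilon)$. Then $f_i(z)>0$ implies $z_i=0$, and $f_i(z)<0$ implies $z_i>1/\varepsilon$. So no pair $(z_i,f_i(z))$ lies in a set $D(\varepsilon,t)$. Hence $\|z\|<r_0<R$, and $z\in S(f)$. For the same reason, every point of $S(f)$ has norm less than $r_0$. ■

The third lemma shows that each of the three types of sequences in Section 2 must be controlled, even for planar affine problems.

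**Lemma 3.3** *Let $\phi\in\Phi$ and $0\le\psi\le\phi$. Assume that $\psi(a,sb)$ is nondecreasing in $s\ge0$ for all $(a,b)$, and that $\psi$ violates (G). Then there is a mapping $f(x)=Mx+q$ on $\Re^2_+$, with $M$ skew-symmetric and $S(f)$ nonempty and bounded, such that $\sum_{i=1}^2\psi(x_i,f_i(x))$ is not level bounded.*

**Proof.** There is a sequence of type (I), (II) or (III) with $\psi(a_k,b_k)\le c$ for all $k$. An affine mapping with a skew-symmetric matrix is monotone. By Lemma 3.2, it therefore suffices to check strict feasibility in place of the condition on $S(f)$.

For type (III), with $b_k\ge\varepsilon>0$, take $f\equiv(\varepsilon,\varepsilon)$. At the point $(a_k,0)$ the sum is at most $\psi(a_k,b_k)+\phi(0,\varepsilon)\le c$.

For types (I) and (II), put $\nu=-1$ and $\nu=1$, respectively, and let

$$f(x):=\big(1+\nu x_2,\ \nu(a-x_1)\big).$$

If $\nu=1$, then $f(0)=(1,a)>0$. If $\nu=-1$, then $f(a+1,0)=(1,1)>0$.

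For each positive integer $j$, choose $k=k(j)$ so large that

$$\nu b_k\ge j+1,\qquad\phi\big(j,\nu(a-a_k)\big)\le1 .$$

This is possible because $\phi$ is continuous and $\phi(j,0)=0$. At $x^j:=(a_k,j)$ we have $f_1(x^j)=1+\nu j=sb_k$ for some $s\in[0,1]$. The sum at $x^j$ is therefore at most $c+1$, while $\|x^j\|\ge j$. ■

We can now prove the main result.

**Theorem 3.1** *For $\phi\in\Phi$, the following statements are equivalent.*

(1) *$\phi$ is admissible.*

(2) *$\theta_\phi$ is level bounded for every $n$ and every $F$ whose mean $f$ is a continuous generalized $P_*$-function with $S(f)$ nonempty and bounded.*

(3) *$\theta_\phi$ is level bounded for every continuous $F$ on $\Re^2_+\times[0,1]$ whose mean $f$ is affine and monotone with $S(f)$ nonempty and bounded.*

*Moreover, if $f$ is as in (2) and $\varepsilon,r_0,\tau$ are given by Lemma 3.2, then every $F$ with mean $f$ satisfies*

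$$\theta_\phi(x)\ge\gamma_{\hat\phi}\big(\varepsilon,\tau(\|x\|)\big)\qquad\text{for }x\ge0,\ \|x\|\ge r_0. \tag{3.6}$$

**Proof.** Inequality (3.6) follows from Lemmas 3.1(1) and 3.2(3). If $\phi$ is admissible, its right-hand side tends to infinity with $\|x\|$ by Lemma 2.1. Hence (1) implies (2), and (3) is a special case of (2).

Suppose that $\phi$ is not admissible. By Lemma 2.1, we may apply Lemma 3.3 with $\psi=\hat\phi$. This gives an affine monotone $f$, with $S(f)$ nonempty and bounded, for which $\hat\theta_\phi$ is not level bounded. Lemma 3.1(2) then gives a continuous $F$ with mean $f$ that violates (3). ■

In particular, a function $\phi$ that works for planar affine monotone means works for all the nonlinear, nonmonotone means in (2). For the functions of [4, 11], we obtain explicit rates and, for $\phi_1$, a converse.

**Corollary 3.1** *Let $f$ be a continuous $P_*$-function.*

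(1) *Suppose that $S(f)$ is nonempty and bounded, and that $\phi\in\Phi$ satisfies $\phi\ge c\phi_1^\alpha$ with $c>0$ and $\alpha\ge1$. There are $c',r_0>0$ such that $\theta_\phi(x)\ge c'\|x\|^\alpha$ for all $x\ge0$ with $\|x\|\ge r_0$ and all $F$ with mean $f$.*

(2) *$\theta_{\phi_1}$ is level bounded for every $F$ with mean $f$ if and only if $S(f)$ is nonempty and bounded.*

**Proof.** (1) The function $\phi_1^\alpha$ is convex in $b$, so $\hat\phi\ge c\phi_1^\alpha$. Also $\phi_1\ge t$ on $D(\varepsilon,t)$. Apply (3.6) with the linear function $\tau$ of Lemma 3.2.

(2) Sufficiency follows from (1). For necessity take $F=f$. Then $S(f)$ is the zero level set of $\theta_{\phi_1}$, so it is bounded.

Let $z$ solve (3.5) with $\delta=0$. Since $z_if_i(z)\le0$, we have $p_i(z,0)\le R\|f(0)\|$ for all $i$. If $f_j(z)<0$, then $z_j=R$, and the $P_*$ property gives

$$R\big(f_j(z)-f_j(0)\big)\ge-KR\|f(0)\|.$$

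Thus $\theta_{\phi_1}(z)=\sum_jf_j(z)^-\le n(K+1)\|f(0)\|$, independently of $R$. By level boundedness, $\|z\|<R$ for large $R$, and then $z\in S(f)$. ■

#### 3.1.2 Data of finite rank and sample average approximations

We say that $F$ has *finite rank* if

$$F(x,\omega)=A(x)\xi(\omega),$$

where $A:\Re^n_+\to\Re^{n\times m}$ is continuous and $\xi$ is an integrable random vector in $\Re^m$. This covers affine and polynomial mappings with integrable coefficients, as well as continuous mappings with finitely many scenarios.

For independent samples $\omega^1,\omega^2,\dots$ from the given distribution, let

$$\theta^N_\phi(x):=\frac1N\sum_{j=1}^N\sum_{i=1}^n\phi\big(x_i,F_i(x,\omega^j)\big).$$

A sample mean need not inherit monotonicity from $f$, so Theorem 3.1 does not apply to $\theta^N_\phi$ directly. Existence of solutions of sampled problems was obtained in [2] under an $R_0$ condition and in [3] for a different residual. We use the halfspace depth [14] of the mean of $\xi$,

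$$\beta:=\inf_{v\in\Re^m}\mathbb P\big\{v^T(\xi-\mathbb E\xi)\ge0\big\},$$

in an argument modeled on Mendelson's small-ball method [13].

**Theorem 3.2** *Let $\phi\in\Phi$ satisfy (G). Let $F$ have finite rank, and let its mean $f$ be a generalized $P_*$-function with $S(f)$ nonempty and bounded. Take $\varepsilon,r_0,\tau$ from Lemma 3.2, and put $\Gamma(r):=\gamma_\phi(\varepsilon,\tau(r))$.*

(1) *We have $\beta>0$ and $\theta_\phi(x)\ge\beta\,\Gamma(\|x\|)$ for all $x\ge0$ with $\|x\|\ge r_0$. In particular, $\theta_\phi$ is level bounded.*

(2) *With probability at least $1-8(N+1)^m\exp(-N\beta^2/128)$, the inequality $\theta^N_\phi(x)\ge\frac\beta2\Gamma(\|x\|)$ holds for all these $x$ simultaneously.*

(3) *If $\theta_\phi$ is finite at some point, there is a nonrandom compact set $C$ with the following property. Almost surely, for all large $N$, the function $\theta_\phi^N$ has minimizers on $\Re^n_+$, and they all lie in $C$.*

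*Conversely, if $\phi\in\Phi$ violates (G) and $\phi(a,sb)$ is nondecreasing in $s\ge0$ for all $(a,b)$, then level boundedness fails for a deterministic affine monotone problem with a nonempty bounded solution set.*

**Proof.** (1) Put $\eta:=\xi-\mathbb E\xi$ and $L:=\{v\mid v^T\eta=0\text{ a.s.}\}$. For a unit vector $v\in L^\perp$, the variable $v^T\eta$ has mean zero and is not almost surely zero. Hence $\mathbb P\{v^T\eta>0\}>0$. This probability is lower semicontinuous in $v$ by Fatou's lemma, so it is bounded away from zero on the unit sphere of $L^\perp$. Adding an element of $L$ to $v$ changes $v^T\eta$ only on a null set, and $\mathbb P\{v^T\eta\ge0\}=1$ for $v\in L$. Therefore $\beta>0$.

Given $x$, take the index $i$ from Lemma 3.2(3). Let $v^T$ be the $i$th row of $A(x)$ multiplied by the sign of $f_i(x)$. On the event $\{v^T\eta\ge0\}$ we have $F_i(x,\omega)=sf_i(x)$ for some $s\ge1$. The sets $D(\varepsilon,t)$ are mapped into themselves by $(a,b)\mapsto(a,sb)$ for $s\ge1$. Hence

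$$\phi(x_i,F_i(x,\omega))\ge\Gamma(\|x\|)\qquad\text{on }\{v^T\eta\ge0\}. \tag{3.7}$$

Taking expectations proves (1).

(2) The closed homogeneous halfspaces of $\Re^m$ cut out at most $(N+1)^m$ subsets of any $N$ points [5, Chapter 13]. The Vapnik–Chervonenkis inequality [5, Theorem 12.5] therefore shows that, with probability at least $1-8(N+1)^m\exp(-N\delta^2/32)$, the empirical and true probabilities of all the events $\{v^T\eta\ge0\}$ differ by at most $\delta$. Take $\delta=\beta/2$ and use (3.7).

(3) Let $\theta_\phi(x^0)<\infty$. By the Borel–Cantelli lemma and the strong law of large numbers, almost surely the bound in (2) and the inequality $\theta^N_\phi(x^0)\le\theta_\phi(x^0)+1$ hold for all large $N$. Since $\Gamma(r)\to\infty$, the sets $\{x\ge0\mid\theta^N_\phi(x)\le\theta_\phi(x^0)+1\}$ are then nonempty and lie in one nonrandom ball. The conclusion follows because $\theta^N_\phi$ is continuous.

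The converse is Lemma 3.3 with $\psi=\phi$. ■

Every admissible $\phi$ satisfies (G), because $\phi\ge\hat\phi$. The function $\sqrt{\phi_1}$ satisfies (G) but is not admissible.

#### 3.1.3 Sharpness of the results

**Example 3.1** We show that the rate in (3.6) is sharp for monotone means, up to the constants in its arguments. Fix $\varepsilon\in(0,1)$ and $(a,b)\in D(\varepsilon,t)$.

- If $b>0$, let $f(x)=(\varepsilon+x_2/a,\ 1-x_1/a)$, $\bar y=0$ and $\bar x=(a,\,a(b-\varepsilon))$.
- If $b<0$, let $f(x)=(1-x_2,\ x_1-a)$, $\bar y=(a+1,0)$ and $\bar x=(a,\,1-b)$.

All these mappings are monotone. They satisfy (3.4) at $y=\bar y+\frac12\varepsilon^2e$, with $\varepsilon$ replaced by a constant $\varepsilon'$ that depends only on $\varepsilon$. Thus (3.6) gives the common lower bound $\gamma_{\hat\phi}(\varepsilon',\varepsilon'^2\|x\|/8)$ for $\|x\|\ge8/\varepsilon'^3$.

On the other hand, $f(\bar x)=(b,0)$ and $\|\bar x\|\ge t/2$, so $\hat\theta_\phi(\bar x)=\hat\phi(a,b)$. By Lemma 3.1(2), no lower bound for $\theta_\phi$ on $\{x\ge0\mid\|x\|\ge t/2\}$ that holds for all random mappings with these means can exceed $\gamma_{\hat\phi}(\varepsilon,t)$.

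**Example 3.2** The generalized $P_*$ property cannot be replaced by the $P_0$ property, whatever $\phi\in\Phi$ is used. Let $F(x,\omega)=f(x)=(1-x_2,\ 1+x_2)$. The matrix of $f$ has nonnegative principal minors, and $S(f)=\{0\}$. However, $\theta_\phi(t,1)=\phi(1,2)$ for all $t\ge0$.

**Example 3.3** The finite rank assumption cannot be omitted from Theorem 3.2. Let $n=1$, $\Omega=[0,1]$ and

$$F(x,\omega)=2(1+x)\big(1-(1+x)\omega\big)^+.$$

Then $f\equiv1$ and $S(f)=\{0\}$. For $\phi=\sqrt{\phi_1}$, integration gives $\theta_\phi(x)=\frac23\sqrt{2x/(1+x)}<1$, so the conclusion of part (1) fails. Moreover, for every $\phi\in\Phi$ and almost every sample, $\theta^N_\phi(x)=0$ for all $x\ge1/\min_j\omega^j$. Thus every sampled problem has an unbounded set of minimizers almost surely, even when $\phi$ is admissible.

### 3.2 Error Bounds

Recall that $f$ is strongly monotone with modulus $\mu>0$ if $(x-y)^T(f(x)-f(y))\ge\mu\|x-y\|_2^2$ for all $x,y\in\Re^n_+$. For $0<s\le1$, define the admissible function

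$$\phi^{[s]}(a,b):=a^sb^++b^-.$$

The case $s=1$ of part (1) below is [11, Theorem 3.5], and our proof refines the argument given there.

**Theorem 3.3**

(1) *Let $f$ be strongly monotone with modulus $\mu$, and let $x^*$ solve NCP($f$). For $0<s\le1$ and all $x\ge0$,*
$$\|x-x^*\|_2\le\left(\frac{\max(1,\|x^*\|^s)}{\mu}\,\theta_{\phi^{[s]}}(x)\right)^{1/(1+s)}.$$

(2) *For every $\phi\in\Phi$, there are a continuous $F$ on $\Re_+\times[0,1]$ with mean $f(x)=x$ and a sequence $a_k\downarrow0$ such that $\theta_\phi(a_k)/a_k\to0$. Hence no bound $|x-x^*|\le C\theta_\phi(x)$ holds for this problem, even near $x^*=0$.*

**Proof.** (1) Put $d:=x-x^*$ and $r:=\|d\|_2$, and assume $r>0$. Since $d^Tf(x^*)=x^Tf(x^*)\ge0$, strong monotonicity gives $\mu r^2\le\sum_id_if_i(x)$.

If $d_i>0$, then $d_i\le r^{1-s}x_i^s$. If $d_i<0$, then $|d_i|\le r^{1-s}\|x^*\|^s$. Therefore

$$\mu r^2\le r^{1-s}\sum_i\big(x_i^sf_i(x)^++\|x^*\|^sf_i(x)^-\big)\le r^{1-s}\max(1,\|x^*\|^s)\,\theta_{\phi^{[s]}}(x),$$

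where the last step is Jensen's inequality. This proves (1).

(2) Since $\phi(0,1/k)=0$ and $\phi$ is continuous, we can choose a strictly decreasing sequence with $0<a_k<1/k$ and $\phi(a_k,1/k)\le1/k^2$. Apply (3.2) with $a=a_k$ to the convex combination $a_k=(ka_k)\frac1k+(1-ka_k)\cdot0$. This gives a continuous $g^k:[0,1]\to[0,1/k]$ with mean $a_k$ and $\mathbb E[\phi(a_k,g^k)]\le2a_k/k$.

Define $F$ by (3.3), with $f(x)=x$, $x^k=a_k$ and functions $\chi_k$ having pairwise disjoint supports. The $k$th term of the series is at most $1/k$ in absolute value. As the supports are disjoint, the series converges uniformly. Hence $F$ is continuous, its mean is $x$, and $\theta_\phi(a_k)\le2a_k/k$. ■

## 4 ERM Formulation for SMPEC

Consider the problem of minimizing $\mathbb E[u(x,y,\omega)]$ over $x\in X\subseteq\Re^n$ and $y\in\Re^l$, subject to $0\le y\perp G(x,y,\omega)\ge0$ almost surely. Its ERM formulation in [11], with penalty parameter $\rho>0$, is

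$$\min_{x\in X,\ y\ge0}\ \zeta_\phi(x,y):=\mathbb E[u(x,y,\omega)]+\rho\sum_{i=1}^l\mathbb E\big[\phi(y_i,G_i(x,y,\omega))\big].$$

**Theorem 4.1** *Let $\phi$ be admissible. Assume that*

(1) *$X$ is nonempty and compact;*

(2) *$\mathbb E[u(x,y,\omega)]\ge u_0$ on $X\times\Re^l_+$ for some constant $u_0$;*

(3) *$g(x,y):=\mathbb E[G(x,y,\omega)]$ is continuous on $X\times\Re^l_+$, the mappings $g(x,\cdot)$ are $P_*$-functions with a common constant $\kappa$, and each $S(g(x,\cdot))$ is nonempty and bounded.*

*Then there are $\varepsilon\in(0,1)$ and $c,r_0>0$ such that*

$$\zeta_\phi(x,y)\ge u_0+\rho\,\gamma_{\hat\phi}(\varepsilon,c\|y\|)\qquad\text{for }x\in X,\ y\ge0,\ \|y\|\ge r_0.$$

*In particular, all level sets of $\zeta_\phi$ in $X\times\Re^l_+$ are bounded.*

**Proof.** For each $\bar x\in X$, Lemma 3.2 and continuity give $\bar y>0$ with $g(\bar x,\bar y)>0$. By continuity again, there is a constant $\varepsilon$ for which (3.4) holds at $\bar y$ for all mappings $g(x,\cdot)$ with $x$ near $\bar x$.

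Cover $X$ by finitely many such neighborhoods and take the smallest of the corresponding constants. The explicit $r_0$ and $\tau$ in Lemma 3.2 are then independent of $x$. The inequality follows from (3.6), and the last assertion follows from Lemma 2.1 and the compactness of $X$. ■

## 5 Conclusions

Among continuous nonnegative restricted NCP functions, conditions (H1)–(H3) describe exactly when the level set theorem of Lin, Chen and Fukushima holds for continuous means. The same conditions suffice for generalized $P_*$ means, while no such function works for all $P_0$ means. The linear growth in $b$ that they require is the price of allowing arbitrary noise. For data of finite rank, the weaker condition (G) suffices and also controls large sampled problems. For strongly monotone means, the supremum of the error bound exponents attainable with arbitrary noise is $1$, and it is not attained.
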